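# Optimization over the Efficient Set: Unions of Special Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem (P) of maximizing a linear function over the efficient set of a multiple objective linear program is NP-hard even with three criteria. Benson and Sayin gave screening devices for four easy cases. We show that, for a fixed number $p$ of criteria, any device that screens parts of the outcome space can be used to solve unknown unions of special cases. Suppose that a given simplex containing all outcomes is covered by $k$ unknown simplices or boxes, throughout each of which the device succeeds. Then a randomized algorithm solves (P) exactly with an expected $O(k^{(p+1)/2+\epsilon}L^2)$ calls to the device, where $L$ is the input length. The exponent $(p+1)/2$ is optimal among algorithms that see the feasible set only through the device. For $k$ arbitrary convex sets, the bound remains polynomial. With a simple linear programming device, the expected running time is polynomial in $L$ and in the least number of single-objective subproblems, of any kind, whose solutions certify the optimal value. This last statement excludes instances whose linear programming relaxation is exact and has several optimal solutions. The exclusion is necessary unless NP = RP.

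**Key Words.** Multiple criteria decision making, efficient set, global optimization, screening devices, computational complexity.

## 1. Introduction

When $p\ge2$ linear criteria compete on a polyhedron, the decisions worth considering are the efficient ones. Choosing among them by a further linear function leads to the problem (P) of optimization over the efficient set. This problem goes back to Philip (Ref. 1); see Yamamoto (Ref. 2) for a survey. A theorem of Sugishita and Carvalho on bilevel programs (Ref. 3) implies that it is NP-hard even for $p=3$.

Benson and Sayin (Ref. 4) identified four cases in which linear programming suffices:

1. Every feasible point is efficient.
2. The ideal outcome is attained, and the objective depends linearly on the criteria.
3. There are two criteria, and the objective depends linearly on them.
4. The linear programming relaxation is exact.

They proposed to screen each instance for these cases before attempting global optimization. Their proposal raises two questions. Which other instances are easy? Must each new kind of easy instance be discovered and programmed separately?

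In this paper, we give one algorithm that, for fixed $p$, exploits special structure without being told what it is. We allow a screening device to be applied to a part of the outcome space. An instance may then be easy for different reasons in different parts. The difficulty is that the parts are unknown and may be very thin, and that the device may fail on every set that straddles two of them. We prove the following results for fixed $p$ and $\epsilon>0$.

(i) If $k$ special simplices or boxes cover a given simplex containing all outcomes, then an expected $O(k^{(p+1)/2+\epsilon}L^2)$ calls to the device solve (P) exactly (Theorem 4.1). A polynomial bound also holds for $k$ arbitrary special convex sets (Corollary 4.1).

(ii) No algorithm that works for all devices, and sees the feasible set only through the device, achieves an exponent below $(p+1)/2$ (Theorem 4.2).

(iii) With one explicit linear programming device, the algorithm runs in expected time polynomial in $L$ and in the length of the shortest certificate made of single-objective subproblems (Theorem 5.2). These subproblems may be nonconvex and may be chosen with hindsight. The only exception is Case 4 with several optimal solutions of the relaxation, and it cannot be removed unless NP = RP (Theorem 5.3).

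Thus, apart from this exception, every class of instances that some procedure solves through polynomially many scalarizations is solved by our algorithm in expected polynomial time.

The best earlier guarantee of this kind that we know comes from enumeration. For fixed $p$, the efficient extreme outcomes can be listed in output-polynomial time (Ref. 5), and (P) is then easily solved. Our bound is always polynomial in their number, and it can be exponentially smaller (Example 5.1). The parameter used to show this is the size of a nested polytope, whose approximation is studied in Refs. 6–7. Instance-dependent bounds are also known in Lipschitz optimization (Ref. 8), while in unbounded dimension small branch-and-bound trees are hard to find (Ref. 9).

Our method draws on two other fields. Device calls resemble the region queries of Kontonis, Ma, and Tzamos (Ref. 10), and we eliminate hypotheses as in the halving algorithm (Ref. 11). The main geometric step is a balanced form of the density theorems of Apfelbaum and Sharir (Ref. 12) and Fox, Pach, and Suk (Ref. 13), proved with the same tool of cuttings.

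Section 2 defines screening devices, and Section 3 develops the geometry. Section 4 gives the algorithm and the lower bound. Section 5 treats the linear programming device, and Section 6 concludes.

## 2. Definitions and Preliminaries

Let $X=\{x\in R^n\mid Ax\le b\}$ be nonempty and compact, let $C$ be a $p\times n$ matrix, and let $d\in R^n$ be nonzero. A vector $y'$ dominates $y$ when $y'\ge y$ and $y'\ne y$. Let $Y=\{Cx\mid x\in X\}$ be the set of outcomes, let $Y_E$ consist of the outcomes dominated by no outcome, and let $X_E=\{x\in X\mid Cx\in Y_E\}$. The problem is

$$(\mathrm P)\qquad v=\max\ \langle d,x\rangle,\quad\text{s.t. } x\in X_E.$$

Replacing $X_E$ by $X$ gives the relaxation $(\mathrm{LP}_{UB})$, with optimal value $UB$.

The data are integers, and $L$ is a given bound on their binary length. Throughout, $p\ge2$ and $\epsilon>0$ are fixed unless stated otherwise. Implied constants, degrees of polynomials, and the positive constants $c,c'$ may depend on them. We write

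$$\omega=(p+1)/2.$$

By Cramer's rule, there is an integer $N=2^{O(L)}$, depending only on $L$, with the following property. For each extreme point $x$ of $X$, the entries of $Cx$ and the number $\langle d,x\rangle$ lie in $[-N,N]$ and have a common denominator at most $N$.

Let $B\supseteq Y$ be a given rational $p$-simplex of binary length $O(L)$. One choice is $\{y\mid y_i\ge-N\ \forall i,\ \sum_i y_i\le pN\}$. Let

$$\Gamma=\{(u,w)\in Z^p\times Z\mid 1\le w\le N,\ u/w\in B\}.$$

We regard $\Gamma$ as the multiset of the points $u/w$, which we call *candidates*. Then $\log|\Gamma|=O(L)$. Problem (P) has an optimal solution $x^*$ that is an extreme point of $X$ (Ref. 4, Theorem 3.1). Hence $Cx^*$ is a candidate, and $v\in[-N,N]$ is a fraction with denominator at most $N$.

**Definition 2.1.** A *screening device* is a procedure that receives a closed rational polyhedron $S\subseteq R^p$ and a rational number $\alpha$, and either fails or *settles* $(S,\alpha)$. When it settles $(S,\alpha)$, it does one of the following:

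(a) It reports correctly that no $x\in X_E$ satisfies $Cx\in S$ and $\langle d,x\rangle\ge\alpha$.

(b) It returns a point $z\in X_E$ with $\langle d,z\rangle\ge\langle d,x\rangle$ for all such $x$.

**Definition 2.2.** A convex set $H\subseteq R^p$ is *special* when the device settles $(S,\alpha)$ for all $S\subseteq H$ and all $\alpha\ge v$.

**Definition 2.3.** A *cell* is a subset of $R^p$ defined by at most $2p+1$ linear inequalities with real coefficients, each weak or strict. The *screening number* $k$ is the least number of special cells that cover $B$.

Boxes are cells, and so are closed or relatively open simplices of any dimension. Every convex subset of a special set is special. The algorithm will be given neither $k$, nor $v$, nor any special set.

## 3. Theoretical Prerequisites

For $y\in R^p$, write $\hat y=(y,1)$. A weak linear inequality then has the form $\langle h,\hat y\rangle\ge0$ with $h\in R^{p+1}$.

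A vector $h$ *crosses* a cone $\Delta\subseteq R^{p+1}$ when $\langle h,\cdot\rangle$ takes both a positive and a negative value on $\Delta$. If $\Delta$ is convex and relatively open and is not crossed by $h$, then $\langle h,\cdot\rangle$ has constant sign on $\Delta$. We begin with a standard cutting lemma.

**Lemma 3.1.** For each integer $t\ge2$ there is $\gamma=O((\log t)^p)$ such that the following holds. Given finitely many rational vectors in $R^{p+1}$ with nonnegative rational weights, one can partition $R^{p+1}$ into at most $\gamma t^p$ relatively open simplicial cones, each crossed by at most a fraction $1/t$ of the weight. For fixed $t$, this takes polynomial time.

**Proof.** The sets of vectors crossing a simplicial cone form a range space of bounded VC dimension. By the epsilon-net theorem (Ref. 14, Chapter 10), there is a set $W$ of $O(t\log t)$ of the vectors such that every simplicial cone crossed by more than $1/t$ of the weight is crossed by a member of $W$.

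Take the arrangement formed by the coordinate hyperplanes and the hyperplanes orthogonal to the members of $W$. Its bottom-vertex triangulation has $O((t\log t)^p)$ cones (Ref. 14, Section 6.5), and no member of $W$ crosses any of them. For fixed $t$, all choices of $W$ can be tried. $\square$

The next lemma provides a polyhedron that is worth screening whatever the answer may be.

**Lemma 3.2.** Fix a positive integer $f$, on which the constants may depend. Let $P$ be a nonempty finite multiset of rational points in $R^p$, and let $0<\rho\le1$. Let $\mathcal H$ be a nonempty finite family of polyhedra, each given by $f$ rational weak inequalities and containing at least $\rho|P|$ points of $P$. Then one can find in polynomial time a polyhedron $S$, given by at most $(2p+2)f$ weak inequalities, such that:

(a) $S$ contains at least $c\rho^{\omega+\epsilon}|P|$ points of $P$;

(b) $S$ is contained in at least $c\rho^{\omega+\epsilon}|\mathcal H|$ members of $\mathcal H$.

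**Proof.** Put $g=2(\gamma+1)$, with $\gamma$ as in Lemma 3.1, and fix $t$ so large that $g^{\omega+\epsilon}\le t^\epsilon$. Then $t>g$ and

$$g\,t^{\omega-1}\le (t/g)^{\omega-1+\epsilon}.\tag{1}$$

Let $h_1(H),\dots,h_f(H)$ be the vectors defining $H\in\mathcal H$. We maintain weights $\mu$ on $P$ and $\nu$ on $\mathcal H$. They start as the uniform probability distributions and never increase. We also maintain bounds $\bar\mu\ge\mu(P)$ and $\bar\nu\ge\nu(\mathcal H)$, both initially 1. Let

$$I=\sum_{H\in\mathcal H}\ \sum_{y\in P\cap H}\mu(y)\nu(H).$$

Initially $I\ge\rho$.

Finally, we maintain an index $j$, initially 1, and polyhedra $S_1,\dots,S_{j-1}$. Each $S_i$ contains all points of positive weight and lies in the $i$th halfspace of every $H$ of positive weight. There are two kinds of move.

*Primal move.* Apply Lemma 3.1 to the vectors $h_j(H)$ with weights $\nu$. Group the points $y$ according to the cone containing $\hat y$. Replace each group of weight $a>\bar\mu/t^p$ by $\lceil at^p/\bar\mu\rceil$ copies, dividing its weights equally among them. There are now at most $(\gamma+1)t^p$ groups, each of weight at most $\bar\mu/t^p$.

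Pair each group with two subfamilies of $\mathcal H$: the members for which $h_j(H)$ crosses the cone of the group, and the other members. The contributions of these at most $gt^p$ pairs add up to $I$. Keep the pair with the largest contribution and set all other weights to zero. Let $\Delta$ be its cone.

If the crossing subfamily is kept, divide $\bar\mu$ by $t^p$ and $\bar\nu$ by $t$. We call this a *shrinking* move.

Otherwise, give weight zero also to those $H$ for which $h_j(H)$ is negative on $\Delta$. They contribute nothing to $I$. Set

$$S_j=\{y\mid\hat y\in\operatorname{cl}\Delta\}$$

and increase $j$ by one, leaving $\bar\mu$ and $\bar\nu$ unchanged.

*Dual move.* Interchange the roles of the two sides. Apply Lemma 3.1 to the vectors $\hat y$ with weights $\mu$, and group the polyhedra according to the cone containing $h_j(H)$. Split the groups until each has weight at most $\bar\nu/t^p$, and keep the best pair as before.

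If the crossing points are kept, the move is shrinking, and we divide $\bar\mu$ by $t$ and $\bar\nu$ by $t^p$. Otherwise, give weight zero to the points for which $\hat y$ is negative on $\Delta$, set

$$S_j=\{y\mid\langle h,\hat y\rangle\ge0\text{ for every generator }h\text{ of }\Delta\},$$

and increase $j$ by one.

Both moves preserve the stated properties and divide $I$ by at most $gt^p$. Each $S_j$ needs at most $2p+2$ inequalities.

Let $m$ be the number of shrinking moves made so far. Make a primal move when $m$ is even and a dual move when $m$ is odd, until $j=f+1$. At all times,

$$\bar\mu\bar\nu=t^{-(p+1)m},\qquad \max\{\bar\mu,\bar\nu\}\le t^{-\omega(m-1)},\qquad I\ge\rho\,(gt^p)^{-m-f}.\tag{2}$$

Since $I\le\bar\mu\bar\nu$, it follows that

$$(t/g)^m\le(gt^p)^f/\rho.\tag{3}$$

The process therefore ends after $O(\log(2/\rho))$ moves. As we may assume $\rho\ge1/|P|$, it takes polynomial time.

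Let $S=S_1\cap\dots\cap S_f$. We have $I\le\mu(P)\nu(\mathcal H)$ and $p-\omega=\omega-1$. Thus (1)–(3) give

$$\min\{\mu(P),\nu(\mathcal H)\}\ \ge\ \frac{I}{\max\{\bar\mu,\bar\nu\}}\ \ge\ c'\rho\,(g\,t^{\omega-1})^{-m}\ \ge\ c\rho^{\omega+\epsilon}.$$

No weight exceeds its initial value, so (a) and (b) follow. $\square$

The unknown cells have real coefficients. On a finite sample they can be replaced by members of a short list. From now on, $f=(2p+1)(p+1)$.

**Lemma 3.3.** Given a multiset $P$ of $s\ge2$ rational points in $R^p$, one can list in polynomial time a family $\mathcal H_0$ of $s^{O(1)}$ polyhedra, each given by $f$ weak inequalities, such that every cell $H$ contains some $H'\in\mathcal H_0$ with $H'\cap P=H\cap P$.

**Proof.** The coordinate hyperplanes and the hyperplanes orthogonal to $\hat y$, $y\in P$, divide $R^{p+1}$ into relatively open cones with pointed closures. Let $E$ consist of zero and one integer vector on each of the $O(s^p)$ rays of this arrangement. Let $\mathcal H_0$ consist of all systems of $f$ inequalities with vectors in $E$.

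Given $H$, replace each strict inequality by a slightly stronger weak inequality satisfied by the same points of $P$. Let $h$ be the vector of one of the resulting inequalities. By Carathéodory's theorem, $h$ is a nonnegative combination of $p+1$ vectors of $E$ in the closure of the cone containing $h$. The inequalities of these vectors together imply that of $h$. Moreover, each of them holds at every $y\in P$ with $\langle h,\hat y\rangle\ge0$. Making this replacement for each inequality gives $H'$. $\square$

The last lemma reduces arbitrary convex sets to cells. Hoffman (Ref. 15) showed that a cover of a polytope by finitely many closed convex sets can be shrunk to a cover by polytopes; see also Ref. 16. We need a polynomial bound, which we obtain from the usual map into the nerve of a cover.

**Lemma 3.4.** If a $q$-simplex $T$, $q\le p$, is covered by $m$ convex sets, then it is covered by $O(m^{q(q+3)/2})$ relatively open simplices, each contained in one of the sets.

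**Proof.** We use induction on $q$, the case $q=0$ being trivial. We may assume that the sets $H_1,\dots,H_m$ lie in $T$.

Triangulate $T$ with simplices of diameter less than $\eta$, and label each vertex by the index of a set containing it. The *type* of a simplex $\tau$ of the triangulation is the pair $(F,J)$, where $F$ is the smallest face of $T$ containing $\tau$ and $J$ is the set of labels of its vertices. For each type that occurs, choose the barycenter $z(F,J)$ of one simplex of that type. This point lies in $F$ and is within $\eta$ of $H_j$ for every $j\in J$.

Send the barycenter of each $\tau$ to the point chosen for its type, and extend affinely over the barycentric subdivision. The resulting continuous map sends every face of $T$ into itself. By a standard consequence of Brouwer's theorem, it is onto.

A maximal simplex of the subdivision corresponds to a chain $\tau_0\subset\dots\subset\tau_q$. Its image is determined by the types along the chain, so there are $O(m^{q+1})$ distinct images. If $j$ is the label of $\tau_0$, then all $q+1$ points spanning the image lie in the $\eta$-neighborhood of $H_j$. This neighborhood is convex, so it contains the whole image.

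Let $\eta\to0$, and pass to a subsequence along which the spanning points converge and the labels are constant. We obtain a cover of $T$ by $O(m^{q+1})$ closed simplices, possibly degenerate, each contained in some $\operatorname{cl}H_j$. The degenerate ones are nowhere dense and the union of the others is closed, so the degenerate ones may be omitted.

Relative to the affine hull of $T$, the interior of each remaining simplex lies in some $\operatorname{int}\operatorname{cl}H_j$, which is contained in $H_j$ by convexity. Cover its $q+1$ facets by induction. The exponent obtained is $(q+1)+(q-1)(q+2)/2=q(q+3)/2$. $\square$

## 4. Detecting and Solving Unions of Special Cases

The algorithm has three nested procedures. Each uses a guess $K\ge2$ for the screening number. Let

$$\delta=c(2K)^{-\omega-\epsilon},$$

where $c\le1$ is the constant of Lemma 3.2.

**Sample Procedure.** The input is $K$, a level $\alpha$, and a multiset $P$ of $s$ candidates. Set $U=P$ and $\mathcal H=\mathcal H_0$, as in Lemma 3.3. While $|U|>s/2$, repeat the following steps.

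(i) Delete from $\mathcal H$ each member containing fewer than $s/(2K)$ points of $U$. If $\mathcal H$ becomes empty, abort.

(ii) Apply Lemma 3.2 to $U$ and $\mathcal H$ with $\rho=1/(2K)$, obtaining $S$. Call the device on $(S,\alpha)$.

(iii) If the device settles $(S,\alpha)$, delete from $U$ the points in $S$. If it fails, delete from $\mathcal H$ the members containing $S$.

**Lemma 4.1.** The sample procedure makes $O(\delta^{-1}\log s)$ calls, of which at most $2/\delta$ are settled. If $K\ge k$ and $\alpha\ge v$, it does not abort.

**Proof.** A settled call removes at least $\delta s/2$ points from $U$. A failed call removes at least a fraction $\delta$ of $\mathcal H$, and $\log|\mathcal H_0|=O(\log s)$. This proves the first statement.

Now let $K\ge k$ and $\alpha\ge v$. By Lemma 3.3, at most $k$ special members of $\mathcal H_0$ cover $P$. None of them is ever deleted in step (iii). As long as $|U|>s/2$, one of them contains more than $s/(2K)$ points of $U$. Since $U$ only shrinks, this member has not been deleted in step (i) either. $\square$

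We next choose $s$. Consider the unions of at most $2/\delta$ polyhedra, each given by at most $(2p+2)f$ inequalities. They form a range space of VC dimension $O(\delta^{-1}\log\delta^{-1})$ (Ref. 14, Section 10.3). By the uniform convergence theorem of Vapnik and Chervonenkis (Ref. 17), there is $s=K^{O(1)}$ with the following property. For any distribution, with probability at least $1/2$, a sample of $s$ independent points gives the measure of every such union to within $1/4$.

**Sweep Procedure.** The input is $K$, $\alpha$, and $\theta\in(0,1)$. A candidate *remains* until it lies in a polyhedron settled during this sweep. Repeat the following at most $\lceil8\ln(|\Gamma|/\theta)\rceil$ times: draw $s$ remaining candidates independently and uniformly, and run the sample procedure on them. Stop early if it aborts or if no candidate remains. The sweep is *complete* if no candidate remains.

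**Lemma 4.2.** If $K\ge k$ and $\alpha\ge v$, the sweep is complete with probability at least $1-\theta$. In all cases, its expected work outside the device is polynomial in $K$, $L$, and $\log(1/\theta)$, provided that $\alpha$ has length $O(L)$.

**Proof.** Let $K\ge k$ and $\alpha\ge v$. By Lemma 4.1, the polyhedra settled in one repetition contain at least half of the sample. With probability at least $1/2$, they therefore contain at least a quarter of the remaining candidates. Each repetition thus multiplies the expected number of remaining candidates by at most $7/8$. At the end this expectation is at most $\theta$, and Markov's inequality applies.

For the work bound, only the sampling needs comment. The inequalities of the settled polyhedra define polynomially many hyperplanes in the space of pairs $(u,w)$. Their arrangement has polynomially many relatively open faces, and the remaining candidates are the points of $\Gamma$ in certain of these faces. Strict integer inequalities can be replaced by weak ones. Barvinok's algorithm (Ref. 18) counts the integer points of a rational polytope of fixed dimension in polynomial time. We can therefore count the remaining candidates, draw a uniform index, and locate the corresponding candidate by bisection on its coordinates.

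Each polyhedron $S$ is computed from the current sample alone, so binary lengths do not accumulate. $\square$

Call a sweep *conclusive* if it is complete and the device has returned a point of objective value at least $\alpha$ during it.

**Combined Detection–Solution Procedure.** For $K=2,4,8,\dots$, perform the following stage. Let $M=O(L)$ bound the number of sweeps in a stage, and use $\theta=1/(KM)$. As soon as a sweep is conclusive, output the best point returned during it and stop.

(i) Set $[\ell,r]=[-N,N]$.

(ii) While $r-\ell\ge N^{-2}$, run a sweep at $\alpha=(\ell+r)/2$. If it is complete, set $r=\alpha$. Otherwise, set $\ell=\alpha$.

(iii) If $[\ell,r]$ contains a fraction with denominator at most $N$, run a sweep at that fraction.

There is at most one fraction as in step (iii), and it can be found in polynomial time by continued fractions.

**Theorem 4.1.** Fix $p\ge2$ and $\epsilon>0$, and let a screening device have finite screening number $k$. The combined procedure accesses $X$ only through the device. It stops with probability one, and its output is always an optimal solution of (P). When it is run with $\epsilon/2$ in place of $\epsilon$, its expected number of calls is

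$$O\bigl(k^{(p+1)/2+\epsilon}L^2\bigr).$$

If the device runs in polynomial time, the expected total time is polynomial in $k$ and $L$.

**Proof.** In a complete sweep, some settled polyhedron contains $Cx^*$. If $\alpha\le v$, then Definition 2.1 forces the device to return an optimal solution for that polyhedron. If $\alpha>v$, no returned point has value at least $\alpha$. Hence a complete sweep is conclusive exactly when $\alpha\le v$, and any output is optimal.

Let $K\ge k$. By Lemma 4.2, with probability at least $1-1/K$, every sweep of stage $K$ with $\alpha\ge v$ is complete. On this event, an incomplete sweep has $\alpha<v$, while a complete inconclusive sweep has $\alpha>v$. Thus $v$ stays in $[\ell,r]$. Unless the procedure stops earlier, step (iii) runs a sweep at $\alpha=v$, and this sweep is conclusive.

With $\epsilon/2$ in place of $\epsilon$, the number of calls in stage $K$ is

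$$O\bigl(L\,(L+\log K)\,K^{\omega+\epsilon/2}\log K\bigr)=O\bigl(K^{\omega+\epsilon}L^2\bigr).$$

Let $K_0\le2k$ be the first guess that is at least $k$. Stage $2^iK_0$ is reached with probability at most $2^{-i(i+1)/2}$. Summing over the stages gives the bound on the calls. The same summation applies to any cost per stage that is polynomial in $K$ and $L$, and this gives the bound on the time. $\square$

**Corollary 4.1.** If $B$ is covered by $m$ special convex sets, then the expected number of calls is polynomial in $m$ and $L$. For a polynomial-time device, so is the expected total time.

**Proof.** Lemma 3.4 gives $k=O(m^{p(p+3)/2})$. $\square$

**Remark 4.1.** Suppose that the device is monotone: if it settles $(S,\alpha)$, it also settles $(S',\alpha')$ for $S'\subseteq S$ and $\alpha'\ge\alpha$. Consider any branching tree on $B$ whose leaves are settled at level $v$. Its leaves are special, so the expected number of calls is polynomial in $L$ and in the size of the smallest such tree, whatever hyperplanes that tree uses.

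We now show that the exponent in Theorem 4.1 is the right one. The proof uses random slabs, in the spirit of Chazelle's lower bound for range searching (Ref. 19).

**Theorem 4.2.** Fix $p\ge2$. For every sufficiently large $K$, there is a family of instances with devices, having common $C$, $d$, $B$, and $L=O(\log K)$, and screening numbers at most $K$, for which the following holds. If a randomized algorithm accesses $X$ only through the device, makes at most $T$ calls, and solves each member with probability at least $1/2$, then

$$T\ge c\,K^{\omega}/(\log K)^{\omega+1}.$$

**Proof.** Let $n=p$, let $C$ be the identity, let $d$ be the vector of ones, and let $B=\{y\ge0\mid\sum_i y_i\le p\}$. Put

$$w=2(p+1)^2(\ln K)/K,\qquad m=\lceil w^{-\omega}\rceil.$$

Let $X=\{z\}$, where $z$ is uniform on the grid $G=\{0,1/m,\dots,(m-1)/m\}^p$. Independently, draw $K$ slabs

$$W_j=\{y\mid|\langle u_j,y\rangle-\beta_j|\le w\},$$

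with $u_j$ uniform on the unit sphere and $\beta_j$ uniform on $[-p-1,p+1]$.

Call $S$ *small* if $\operatorname{vol}(S\cap B)\le w^\omega$, and *large* otherwise. The device settles $(S,\alpha)$ exactly when $S$ is small or $S\cap B$ lies in one of the slabs. It then returns $z$ if $z\in S$, and gives report (a) of Definition 2.1 otherwise. Each slab is a special cell.

A given point of $B$ is within $w/2$ of the central hyperplane of $W_j$ with probability $w/(2p+2)$. The probability that this fails for all $j$ is at most $K^{-p-1}$. A union bound over a $w/2$-net of $B$ with $O(w^{-p})$ points shows that the slabs cover $B$ with probability $1-o(1)$. The family consists of the choices for which they do. On our random instance, the algorithm therefore succeeds with probability at least $1/2-o(1)$.

Fix a large $S$. By John's theorem, $S\cap B$ contains an ellipsoid whose semiaxes satisfy $a_1\cdots a_p\ge cw^\omega$. If $S\cap B\subseteq W_j$, then the component of $u_j$ along the $i$th axis has absolute value at most $w/a_i$, for each $i$. The sector of the unit ball spanned by such directions lies in a box of volume $O(w^{p-\omega})$. In addition, $\beta_j$ must lie in an interval of length $2w$ determined by $u_j$. Hence

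$$\Pr[S\cap B\subseteq W_j]=O(w^{p+1-\omega})=O(w^\omega).\tag{4}$$

Consider the *blank run*, cut off after $T$ calls, in which the device settles the same pairs but always gives report (a). This run is independent of $z$. It coincides with the true run unless one of its settled polyhedra contains $z$. The probability of success is thus at most $1/|G|$ plus the expected fraction of $G$ covered by the settled polyhedra of the blank run.

Say that $W_j$ is *found* if the blank run makes a large call with $S\cap B\subseteq W_j$. Up to and including the first such call, the calls are the same as they would be if $W_j$ were absent. Those calls are independent of $W_j$. By (4), $W_j$ is found with probability $O(Tw^\omega)$.

A convex subset of $B$ of volume $V$ contains at most a fraction $V+O(1/m)$ of $G$, because the grid cubes at its grid points lie in its $\sqrt p/m$-neighborhood. A small polyhedron therefore covers a fraction $O(w^\omega)$, and a slab covers a fraction $O(w)$. Within $B$, every large settled polyhedron lies in a found slab. Consequently,

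$$\tfrac12-o(1)\le O(Tw^\omega)+K\cdot O(Tw^\omega)\cdot O(w)=O(Tw^\omega\log K),$$

which proves the theorem. $\square$

By Markov's inequality, the same lower bound holds, up to a factor of two, for the expected number of calls of an algorithm that is always correct.

## 5. A Linear Programming Device

We now choose a particular device. Let

$$X(S,\alpha)=\{x\in X\mid Cx\in S,\ \langle d,x\rangle\ge\alpha\},$$

and let $D$ be the set of points of $R^p$ that are dominated by some outcome. The set $D$ is convex.

**Linear Programming Device.** On input $(S,\alpha)$, proceed as follows.

(i) If $X(S,\alpha)$ is empty, or if $S\cap B\subseteq D$, give report (a).

(ii) Otherwise, if $X(S,\alpha)\subseteq X_E$, return a maximizer of $\langle d,x\rangle$ over $X(S,\alpha)$.

(iii) Otherwise, fail.

Step (ii) is the case of complete efficiency, applied locally. The following familiar fact makes it easy to test.

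**Lemma 5.1.** A convex subset of $X$, or of $Y$, consists of efficient points if one point of its relative interior is efficient.

**Proof.** Let $x^\circ$ be the relative interior point and $x$ any point of the set. Then $x^\circ=\lambda x+(1-\lambda)x'$ for some $x'$ in the set and some $\lambda\in(0,1]$. Replacing $x$ by a point that dominates it would give a point dominating $x^\circ$. $\square$

Whether a point belongs to $D$ is decided by one linear program. It suffices to test the vertices of $S\cap B$ in step (i), and one relative interior point of $X(S,\alpha)$ in step (ii). For fixed $p$, the device therefore runs in polynomial time.

**Definition 5.1.** Let $Y_v=\{Cx\mid x\in X,\ \langle d,x\rangle\ge v\}$. The *domination number* $\kappa$ is the least number of points $z^1,\dots,z^\kappa\in X$ such that

$$Y_v\subseteq Q:=\operatorname{conv}\{Cz^1,\dots,Cz^\kappa\}-R^p_+.$$

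Every outcome lies weakly below a convex combination of efficient extreme points of $Y$. Hence $\kappa$ is at most the number of these points.

**Theorem 5.1.** For fixed $p$, the combined procedure with the linear programming device solves every instance of (P) in expected time polynomial in $L$ and $\kappa$.

**Proof.** By step (i), $D$ is special, and so is every convex set disjoint from $Y_v$. By steps (i) and (ii), every convex subset of $Y_E$ is special.

The full-dimensional polyhedron $Q$ has $O(\kappa^p)$ facets. The open halfspaces beyond them cover the complement of $Q$ and are disjoint from $Y_v$.

Now let $y\in Q\setminus D$. Then $y\le y'$ for some $y'\in\operatorname{conv}\{Cz^i\}\subseteq Y$. Since $y\notin D$, we have $y=y'\in Y_E$. By Carathéodory's theorem, $y$ lies in the relative interior of a simplex spanned by at most $p+1$ of the points $Cz^i$. By Lemma 5.1, this simplex lies in $Y_E$.

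Thus $O(\kappa^{p+1})$ special convex sets cover $R^p$, and Corollary 4.1 applies. $\square$

**Remark 5.1.** The cases of Benson and Sayin appear as follows.

In Case 1, all of $R^p$ is special, so $k=1$. The same holds in Case 4 when all optimal solutions of $(\mathrm{LP}_{UB})$ are efficient. In Case 2, we have $\kappa=1$, even without linear dependence.

In Case 3, we have $\kappa\le2$. Indeed, if $v=UB$, then $Y_v$ is a point or a segment. If $v<UB$, form $Q$ from the two lexicographic maxima of $Y$. Outcomes outside $Q$ lie above the chord joining these maxima, hence in $\operatorname{conv}Y_E$, and so have objective value at most $v$. All outcomes of value greater than $v$ therefore lie in $Q$, and so does their closure $Y_v$.

**Example 5.1.** Let $X_0=\{x\mid Ax\le b\}$ be a polytope with two criteria and exponentially many efficient extreme outcomes (cf. Ref. 20). Choose an efficient extreme point $x^1$. Choose $x^2\in R^n$ such that $Cx^2<Cx^1$ and $C(x+x^2)\le2Cx^1$ for all $x\in X_0$. Consider the constraints

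$$x=x'+\lambda_1x^1+\lambda_2x^2,\qquad Ax'\le\lambda_0b,\qquad \lambda\ge0,\qquad \lambda_0+\lambda_1+\lambda_2=1,$$

with criteria $Cx$ and objective $\lambda_1+2\lambda_2$.

Efficient points have $\lambda_2=0$. Hence the efficient outcomes are unchanged, $v=1$, and $UB=2$. None of the four cases applies. A point of objective value at least 1 has $\lambda_2\ge\lambda_0$, which gives $Cx\le Cx^1$. Thus $\kappa=1$, whereas enumeration takes exponential time.

We next compare the algorithm with all procedures based on scalarization.

**Definition 5.2.** A *subproblem* has the form $\max\{g(x)\mid x\in X\cap W\}$, where the function $g:R^n\to R$ and the set $W\subseteq R^n$ are arbitrary. An *answer* is an optimal solution or the statement that $X\cap W$ is empty. A *certificate* is a list of subproblems with correct answers that has the following property: whenever the answers remain correct with a nonempty polytope $X'$ in place of $X$, problem (P) on $X'$ has optimal value at most $v$. Let $\sigma$ be the least length of a certificate.

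Weighted sums, constrained and Tchebycheff scalarizations, and efficiency tests are all subproblems. Consider a procedure that learns about $X$ only through subproblems and never announces a wrong optimal value, for any polytope and any valid answers. On an instance that it solves, its subproblems and their answers form a certificate. It therefore needs at least $\sigma$ subproblems, even if it was designed for that one instance.

**Theorem 5.2.** Assume that $v<UB$, or that $(\mathrm{LP}_{UB})$ has a unique optimal solution. Then $\kappa\le\sigma$. Consequently, for fixed $p$, the combined procedure with the linear programming device solves (P) in expected time polynomial in $L$ and $\sigma$.

**Proof.** If $v=UB$, then $Y_v$ is a single point, so $\kappa=1$. Since $d\ne0$, the empty list is not a certificate, and $\sigma\ge1$.

Let $v<UB$, and let $z^1,\dots,z^m$, $m\le\sigma$, be the points that occur as answers in a shortest certificate. Take any $x\in X$ with $\langle d,x\rangle>v$, and put

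$$X'=\operatorname{conv}\{z^1,\dots,z^m,x\}.$$

Since $X'\subseteq X$ and $X'$ contains every $z^i$, all answers remain correct for $X'$. Hence $x$ is not efficient in $X'$. It is dominated by a point $\lambda x+(1-\lambda)z$ with $0\le\lambda<1$ and $z\in\operatorname{conv}\{z^i\}$. This gives $Cx\le Cz$.

Because $v<UB$, every point of $Y_v$ is a limit of such outcomes $Cx$. The set $\operatorname{conv}\{Cz^i\}-R^p_+$ is closed, so it contains $Y_v$. Thus $\kappa\le m$, and Theorem 5.1 completes the proof. $\square$

The restrictions in the last two theorems are necessary in the following sense.

**Theorem 5.3.** Unless NP = RP, there is no always-correct randomized algorithm for (P) with either of the following properties:

(a) for $p=3$, its expected time on every instance is polynomial in $L$ and $\sigma$;

(b) with $p$ part of the input, its expected time on every instance is polynomial in $L$ and $\kappa$.

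**Proof.** (a) Theorem 1 of Ref. 3 states that the decision version of bilevel linear programming is NP-complete with one upper-level variable $x_1$, all variables in $[0,1]$, and no further upper-level constraints. On the polytope defined by all the linear constraints, take the criteria $x_1$, $-x_1$, and the negative of the lower-level cost. The efficient points are exactly the bilevel feasible points. Hence it is NP-hard, for $p=3$, to decide whether $v\ge\alpha$. We may assume that $\alpha\ge-N$.

Add a variable $\xi$ with $-N\le\xi\le\alpha$ and $\xi\le\langle d,x\rangle$. Keep the criteria and take $\xi$ as the objective. The new optimal value is $\min\{v,\alpha\}$. If $v\ge\alpha$, the relaxation alone is a certificate, so $\sigma=1$. Run the algorithm for twice its expected time bound for $\sigma=1$, and accept if it finds the value $\alpha$. This places an NP-hard problem in RP.

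(b) For a rational $q\times q$ matrix $F$, let $m=\max\{\|Fu\|_1\mid\|u\|_\infty\le1\}$. It is NP-hard to decide whether $m\ge1$ (Ref. 21). The conditions

$$y=y'+Fu,\qquad \|y'\|_1+\eta\le1-\xi,\qquad \eta\ge0,\qquad \|u\|_\infty\le\xi$$

define a polytope that has a description of polynomial size with auxiliary variables. Take the criteria $\pm y_1,\dots,\pm y_q,\eta$ and the objective $\xi$. Every feasible point satisfies

$$\|y\|_1+\eta\le1-\xi+\xi m.$$

If $m\ge1$, a point with $\xi=1$ and $\|y\|_1=m$ is efficient, so $v=1$.

If $m<1$, a point with $\xi>0$ is dominated by one with the same $y$, with $\xi=0$, and with $\eta=1-\|y\|_1$. Then $v=0$. Moreover, $Y$ has $2q+1$ extreme points, so $\kappa\le2q+1$.

Cutting off the algorithm as in (a) places the coNP-hard question whether $m<1$ in RP. This implies NP = RP. $\square$

## 6. Conclusions

For a fixed number of criteria, the screening approach of Benson and Sayin extends from single special cases to unknown unions of them. Up to a factor $k^\epsilon$ and a polynomial in the input length, $k^{(p+1)/2}$ calls are sufficient for a union of $k$ special cells, and they are necessary in the worst case when the device is the only access to the feasible set. Outside the relaxation case with ties, one linear programming device competes, up to a polynomial, with every procedure based on single-objective subproblems.

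These are complexity results. The constants and the degrees of the running-time polynomials are large, and we make no claim of practical efficiency. We have not determined the best exponent for covers by arbitrary convex sets, or whether randomization can be avoided.

## References

1. PHILIP, J., *Algorithms for the Vector Maximization Problem*, Mathematical Programming, Vol. 2, pp. 207–229, 1972.
2. YAMAMOTO, Y., *Optimization over the Efficient Set: Overview*, Journal of Global Optimization, Vol. 22, pp. 285–317, 2002.
3. SUGISHITA, N., and CARVALHO, M., *Complexity of Bilevel Linear and Bilevel Pricing Problems with a Single Upper-Level Variable*, arXiv:2510.21126.
4. BENSON, H. P., and SAYIN, S., *Optimization over the Efficient Set: Four Special Cases*, Journal of Optimization Theory and Applications, Vol. 80, pp. 3–18, 1994.
5. BÖKLER, F., EHRGOTT, M., MORRIS, C., and MUTZEL, P., *Output-Sensitive Complexity of Multiobjective Combinatorial Optimization*, Journal of Multi-Criteria Decision Analysis, Vol. 24, pp. 25–36, 2017.
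6. BRÖNNIMANN, H., and GOODRICH, M. T., *Almost Optimal Set Covers in Finite VC-Dimension*, Discrete and Computational Geometry, Vol. 14, pp. 463–479, 1995.
7. ELBASSIONI, K., *Finding Small Hitting Sets in Infinite Range Spaces of Bounded VC-Dimension*, arXiv:1610.03812.
8. BACHOC, F., CESARI, T., and GERCHINOVITZ, S., *Instance-Dependent Bounds for Zeroth-Order Lipschitz Optimization with Error Certificates*, Advances in Neural Information Processing Systems, Vol. 34, 2021.
9. GLÄSER, M., and PFETSCH, M. E., *On Computing Small Variable Disjunction Branch-and-Bound Trees*, Mathematical Programming, Vol. 206, pp. 145–173, 2024.
10. KONTONIS, V., MA, M., and TZAMOS, C., *Active Learning with Simple Questions*, arXiv:2405.07937.
11. LITTLESTONE, N., *Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm*, Machine Learning, Vol. 2, pp. 285–318, 1988.
12. APFELBAUM, R., and SHARIR, M., *Large Complete Bipartite Subgraphs in Incidence Graphs of Points and Hyperplanes*, SIAM Journal on Discrete Mathematics, Vol. 21, pp. 707–725, 2007.
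13. FOX, J., PACH, J., and SUK, A., *A Polynomial Regularity Lemma for Semialgebraic Hypergraphs and Its Applications in Geometry and Property Testing*, SIAM Journal on Computing, Vol. 45, pp. 2199–2223, 2016.
14. MATOUŠEK, J., *Lectures on Discrete Geometry*, Springer, New York, New York, 2002.
15. HOFFMAN, A. J., *On the Covering of Polyhedra by Polyhedra*, Proceedings of the American Mathematical Society, Vol. 23, pp. 123–126, 1969.
16. LAWRENCE, J., and SOLTAN, V., *The Intersection of Convex Transversals Is a Convex Polytope*, Beiträge zur Algebra und Geometrie, Vol. 50, pp. 283–294, 2009.
17. VAPNIK, V. N., and CHERVONENKIS, A. Y., *On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities*, Theory of Probability and Its Applications, Vol. 16, pp. 264–280, 1971.
18. BARVINOK, A. I., *A Polynomial Time Algorithm for Counting Integral Points in Polyhedra When the Dimension Is Fixed*, Mathematics of Operations Research, Vol. 19, pp. 769–779, 1994.
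19. CHAZELLE, B., *Lower Bounds on the Complexity of Polytope Range Searching*, Journal of the American Mathematical Society, Vol. 2, pp. 637–666, 1989.
20. MURTY, K. G., *Computational Complexity of Parametric Linear Programming*, Mathematical Programming, Vol. 19, pp. 213–219, 1980.
21. ROHN, J., *Computing the Norm $\|A\|_{\infty,1}$ Is NP-Hard*, Linear and Multilinear Algebra, Vol. 47, pp. 195–204, 2000.
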